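\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\lp}{\mathrm{LP}}
\newcommand{\omd}{\mathrm{OMD}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\leqs}{\leqslant}
\newcommand{\geqs}{\geqslant}
\newcommand{\one}{\mathbf{1}}

\title{Greedy Duals for Drifting Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the primal-dual theorem of Bera, Choudhury, Das, Roy and Thatchachar on {\em drifting regret} for experts. In each round we maximize an explicit potential over the dual updates that are allowed, and play its gradient. At the maximum the gradient is non-negative, and this one fact shows both that the prediction is a probability distribution and that the dual variables are bounded. The proof uses no Bregman divergence, projection or strong convexity. It holds for costs of any sign and size, builds the dual solution online, and lowers the term $3(L+2)\ln n$ in the original bound to $2\ln n+L\ln(2n)$.
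\end{abstract}

\section{Introduction}
\label{sec:intro}

In the {\em experts} problem, a decision maker repeatedly chooses a distribution over $n$ actions, and learns their costs only afterwards. Her {\em regret} is the amount by which her total cost exceeds that of a benchmark policy. When the benchmark is fixed, exponential weights~\cite{fs97} keep the regret over $T$ rounds at $O(\sqrt{T\ln n})$. The proof takes a few lines: each round's cost is charged to the growth of a potential, and the final potential is compared with the best action (see~\cite{cl06}).

A more demanding benchmark may {\em drift}, moving through a total distance of at most $L$. Zinkevich~\cite{zinkevich03} treats drift in the $\ell_2$-norm. For experts, Herbster and Warmuth keep the weights away from zero, either by sharing~\cite{hw98} or by projecting~\cite{hw01}, and Cesa-Bianchi et al.~\cite{cgls12} give a short common analysis of the two methods. These bounds carry an extra logarithm of $T$. Gokcesu and Kozat~\cite{gk22} later removed this logarithm by truncating the weights at a level of order $1/n$.

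A second line of work comes from competitive analysis. Building on Bansal et al.~\cite{bbn10}, Buchbinder et al.~\cite{bcns12} describe the offline optimum by a linear program and construct a dual solution as the costs arrive. Bera et al.~\cite{bera13} recognize these updates as Online Mirror Descent ($\omd$) with a {\em shifted} entropy. Their theorem for drifting experts~\cite[Theorem~3.3]{bera13} provides, for costs of either sign, a dual solution that certifies regret $O(\sqrt{(L+1)T\ln n})$.

Their proof needs a fair amount of convex analysis. The shortest proof previously known to us applies the standard analysis of $\omd$ against a moving benchmark (see Hall and Willett~\cite{hw13}) to the shifted entropy. It still needs the optimality conditions of a Bregman projection, the three-point identity, a Pinsker-type inequality for strong convexity, and estimates for the divergences that remain after summing. We show that the short potential argument for a fixed benchmark is enough.

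\subsection{Our Contribution}

We reprove Theorem~3.3 of~\cite{bera13}, including its online dual solution, with smaller constants. Our potential is {\em twice} the usual soft minimum of the accumulated costs, {\em minus} their average. The coordinates of its gradient sum to one, but are negative for experts that have fallen far behind. The dual program permits us to lower accumulated costs, and we lower them so as to make the potential as large as possible. Each part of the theorem follows directly from this choice.
\begin{itemize}
\item {\em Primal feasibility:} No partial derivative is negative at the maximum, so the gradient is a distribution.
\item {\em Dual feasibility:} Written out, the same inequality is the required upper bound on the dual variables.
\item {\em Cost:} Lowering nothing was an option, so the potential grows at least as much as in the argument for a fixed benchmark.
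\end{itemize}
The only analytic estimate is that a variance is at most a second moment.

What we contribute is the proof. The predictions turn out to be those of the shifted update of~\cite{bcns12,bera13} with shift $1/n$, and the underlying weights are truncated as in~\cite{hw01,gk22}. The variance estimate is the usual proof of Hoeffding's lemma. Viewing a learner as increasing a dual objective is due to Shalev-Shwartz and Singer~\cite{ss06}. Mhaisen and Iosifidis~\cite{mi25} also cut back accumulated costs in order to follow a moving benchmark, using Euclidean regularizers and normal cones.

\subsection{Organization}

Section~\ref{sec:prelim} sets up the linear programs, and Section~\ref{sec:zero} contains the whole proof. The Appendix, which is independent of that proof, gives short derivations of the companion results of~\cite{bera13} for $p$-balls and for $1$-lookahead. The statement of the latter needs a correction.

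\section{Preliminaries}
\label{sec:prelim}

As in~\cite{bera13}, the inner product is written $\circ$. The all-ones vector is $\one$, inequalities between vectors hold coordinatewise, and $\min y$ is the smallest coordinate of $y$.

In the {\bf $0$-lookahead} experts problem, round $t=1,\ldots,T$ begins with the choice of a point $x_{t-1}$ in the probability simplex of $\mathbb{R}^n$. A vector $c_t\in\mathbb{R}^n$ is then revealed, and the algorithm pays $c_t\circ x_{t-1}$. A {\bf drifting adversary} plays distributions $u_0,\ldots,u_{T-1}$ with $\frac12\sum_{t=1}^{T-1}\|u_t-u_{t-1}\|_1\leqs L$. Its least possible cost $\opt$ is the value of $\lp_1$ below, whose dual is $\lp_2$. These are the programs $\lp_3$ and $\lp_4$ of~\cite{bera13}. The convention $b_0=0$ absorbs their separate constraint for the first round.
\[
\begin{array}{cl}
\lp_1: &\\[0.25em]
\min & \displaystyle\sum_{t=1}^T c_t\circ u_{t-1}\\[1em]
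{\rm s.t.} & \one\circ u_t=1,\quad u_t\geqs0\\[0.25em]
& z_t\geqs u_t-u_{t-1},\quad z_t\geqs0\\[0.25em]
& \sum_{t=1}^{T-1}\one\circ z_t\leqs L
\end{array}
\quad
\begin{array}{||cl}
\lp_2: &\\[0.25em]
\max & \displaystyle-\sum_{t=0}^{T-1}a_t-\alpha L\\[1em]
{\rm s.t.} & b_t-b_{t-1}-c_t\leqs a_{t-1}\one\\[0.25em]
& 0\leqs b_t\leqs\alpha\one\\[0.25em]
& (t=1,\ldots,T)
\end{array}
\]
The {\bf drifting regret} is the cost of the algorithm minus $\opt$. A {\bf dual incrementing} algorithm fixes $a_{t-1}$ and $b_t$ as soon as it has seen $c_t$. By weak duality, the value of any feasible solution of $\lp_2$ is at most $\opt$.

\section{The $0$-lookahead setting}
\label{sec:zero}

\subsection{Warmup: A potential with signed weights}

For $y\in\mathbb{R}^n$, define
\[
\Phi(y)=-2\ln\sum_{i=1}^n e^{-y_i}-\frac1n\sum_{i=1}^n y_i,
\qquad
p_i(y)=\frac{e^{-y_i}}{\sum_j e^{-y_j}}.
\]
Then $\Phi(0)=-2\ln n$ and
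\begin{equation}
\label{eq:grad}
\nabla\Phi(y)=2p(y)-\tfrac1n\one .
\end{equation}

\begin{lemma}
\label{lem:phi}
For all $y,c\in\mathbb{R}^n$,
\begin{align}
\Phi(y)&\leqs\min y, \label{eq:min}\\
\Phi(y+c)&\geqs\Phi(y)+c\circ\nabla\Phi(y)-\|c\|_\infty^2. \label{eq:smooth}
\end{align}
\end{lemma}

\begin{proof}
We have $\sum_i e^{-y_i}\geqs e^{-\min y}$ and $\frac1n\sum_i y_i\geqs\min y$, which give~\eqref{eq:min}. Next, let $f(s)=\Phi(y+sc)$ and $p=p(y+sc)$. Then
\[
f''(s)=-2\Big[\sum_i p_ic_i^2-\Big(\sum_i p_ic_i\Big)^2\Big]\geqs-2\|c\|_\infty^2,
\]
and~\eqref{eq:smooth} follows from Taylor's theorem.
\end{proof}

\subsection{Drifting Regret over the Simplex}

\begin{theorem}
\label{thm:main}
For every $\eta>0$ there is a dual incrementing algorithm that, on any costs $c_1,\ldots,c_T\in\mathbb{R}^n$, plays distributions $x_0,\ldots,x_{T-1}$ and builds a feasible solution $(a,b,\alpha)$ of $\lp_2$ such that, for every $L\geqs0$,
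\[
\sum_{t=1}^T c_t\circ x_{t-1}\leqs
\frac{2\ln n+L\ln(2n)}{\eta}+\eta\sum_{t=1}^T\|c_t\|_\infty^2
+\Big(-\sum_{t=0}^{T-1}a_t-\alpha L\Big).
\]
\end{theorem}

For $n\geqs2$ the numerator is at most $2(L+1)\ln n$. The theorem therefore contains Theorem~3.3 of~\cite{bera13}, where the numerator is $3(L+2)\ln n$.\footnote{In the statement in~\cite{bera13}, the sum of $\|c_t\|_\infty^2$ over the rounds is implicit, and the regularizer that is mentioned does not enter the conclusion. For $n=1$ that statement holds with $b_t=0$, $\alpha=0$ and $a_{t-1}=-c_t$.}

\begin{proof}
Start from $y_0=0$ and from $x_0=\nabla\Phi(0)$, the uniform distribution. On receiving $c_t$, choose
\begin{equation}
\label{eq:alg}
y_t\in\operatorname*{arg\,max}\{\Phi(y):\ y\leqs y_{t-1}+\eta c_t\},
\qquad x_t=\nabla\Phi(y_t).
\end{equation}
The maximum is attained: with $v=y_{t-1}+\eta c_t$, inequality~\eqref{eq:min} puts every candidate that is at least as good as $v$ in the compact box $\Phi(v)\one\leqs y\leqs v$. Write $m_t=\min y_t$ and set
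\[
\eta b_t=y_t-m_t\one,\qquad
\eta a_{t-1}=m_{t-1}-m_t,\qquad
\eta\alpha=\ln(2n).
\]

\noindent{\bf Primal Feasibility:}
Lowering a coordinate of $y_t$ respects the constraint in~\eqref{eq:alg}, so it cannot increase $\Phi$. Hence $x_t=\nabla\Phi(y_t)\geqs0$. The coordinates of $x_t$ sum to $1$ by~\eqref{eq:grad}.

\medskip
\noindent{\bf Dual Feasibility:}
By definition $b_0=0$ and $b_t\geqs0$. The constraint $b_t-b_{t-1}-c_t\leqs a_{t-1}\one$ is the inequality $y_t\leqs y_{t-1}+\eta c_t$ rewritten. Finally, $x_t\geqs0$ and~\eqref{eq:grad} give
\[
\frac1{2n}\leqs p_i(y_t)\leqs\frac{e^{-y_{i,t}}}{e^{-m_t}}=e^{-\eta b_{i,t}},
\]
so $b_{i,t}\leqs\alpha$.

\medskip
\noindent{\bf Cost:}
The point $y_{t-1}+\eta c_t$ is itself a candidate in~\eqref{eq:alg}. By~\eqref{eq:smooth},
\[
\Phi(y_t)\geqs\Phi(y_{t-1}+\eta c_t)\geqs\Phi(y_{t-1})+\eta\,c_t\circ x_{t-1}-\eta^2\|c_t\|_\infty^2 .
\]
Summing over $t$ and using~\eqref{eq:min},
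\[
\eta\sum_{t=1}^T c_t\circ x_{t-1}-\eta^2\sum_{t=1}^T\|c_t\|_\infty^2
\leqs\Phi(y_T)-\Phi(0)\leqs m_T+2\ln n .
\]
Since $m_T=-\eta\sum_{t=0}^{T-1}a_t$ and $\eta\alpha L=L\ln(2n)$, dividing by $\eta$ proves the theorem.
\end{proof}

Weak duality and the choice $\eta=\sqrt{2(L+1)\ln n/(G^2T)}$ now give the regret bound.

\begin{corollary}
If $n\geqs2$ and $\|c_t\|_\infty\leqs G$ for all $t$, the drifting regret is at most $2G\sqrt{2(L+1)T\ln n}$.
\end{corollary}

\subsection{Computing the Update}

The proof never solves~\eqref{eq:alg}, but doing so is easy. Let $v=y_{t-1}+\eta c_t$, and define $\tau_t$ by $2n\,e^{-\tau_t}=\sum_j e^{-y_{j,t}}$. Then~\eqref{eq:grad} reads $x_{i,t}=(e^{\tau_t-y_{i,t}}-1)/n$, so $y_{i,t}\leqs\tau_t$. If $y_{i,t}<v_i$, the $i$th partial derivative vanishes and $y_{i,t}=\tau_t$. Thus
\[
y_{i,t}=\min\{v_i,\tau_t\},\qquad\text{where}\quad\sum_i\max\{e^{\tau_t-v_i}-1,\,0\}=n .
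\]
The algorithm simply caps the accumulated costs at a common level. The equation has a unique root, which can be found by sorting $v$. In terms of the predictions,
\[
x_{i,t}+\tfrac1n=\max\Big\{\tfrac1n,\ e^{\tau_t-\tau_{t-1}}\big(x_{i,t-1}+\tfrac1n\big)e^{-\eta c_{i,t}}\Big\},
\]
which is the shifted update mentioned in Section~\ref{sec:intro}.

\appendix
\bigskip
\noindent{\large\bf Appendix}

\medskip
\noindent
The two results below use the $\omd$ updates of~\cite{bera13}. Their proofs are the standard computation, arranged as the growth of a potential, and we claim no new idea in them.

\section{$0$-lookahead: $p$-balls}
\label{app:ball}

Let $K=\{x:\|x\|_p\leqs D\}$ and $1/p+1/q=1$. Let $R$ be continuously differentiable and $\sigma$-strongly convex on $K$, that is,
\[
R(x')\geqs R(x)+\nabla R(x)\circ(x'-x)+\tfrac\sigma2\|x'-x\|_p^2\qquad(x,x'\in K).
\]
The dual constraints of~\cite{bera13} are now $a_{t-1}\geqs\|b_t-b_{t-1}-c_t\|_q$ and $\|b_t\|_q\leqs\alpha$, with $b_0=0$. Our potential is $H(x)=R(x)-x\circ\nabla R(x)$.

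\begin{theorem}
\label{thm:ball}
For every $\eta>0$ there is a dual incrementing algorithm that meets these constraints with $\eta\alpha=\max_{x\in K}\|\nabla R(x)-\nabla R(0)\|_q$ and satisfies
\[
\sum_{t=1}^T c_t\circ x_{t-1}\leqs\frac{H(x_T)-H(x_0)}{\eta}
+\frac{\eta}{2\sigma}\sum_{t=1}^T\|c_t\|_q^2-D\sum_{t=0}^{T-1}a_t .
\]
\end{theorem}

\begin{proof}
Subtracting a linear function from $R$ does not change $H$, $\sigma$ or $\alpha$, so assume $\nabla R(0)=0$. Let $x_0=0$, let $x_t$ minimize $R(x)+\eta(b_{t-1}+c_t)\circ x$ over $K$, and set
\[
\eta b_t=-\nabla R(x_t),\qquad v_t=b_{t-1}+c_t-b_t,\qquad a_{t-1}=\|v_t\|_q .
\]
The dual constraints hold by definition. The minimized function has gradient $\eta v_t$ at $x_t$, so $v_t\circ x_t=\min_{x\in K}v_t\circ x=-Da_{t-1}$. By strong convexity,
\begin{align}
H(x_t)-\eta Da_{t-1}&=R(x_t)+\eta(b_{t-1}+c_t)\circ x_t\nonumber\\
&\geqs H(x_{t-1})+\eta\,c_t\circ x_t+\tfrac\sigma2\|x_t-x_{t-1}\|_p^2\label{eq:ball}\\
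&\geqs H(x_{t-1})+\eta\,c_t\circ x_{t-1}-\tfrac{\eta^2}{2\sigma}\|c_t\|_q^2.\nonumber
\end{align}
The last step uses H\"older's inequality and completes the square. Now sum over $t$.
\end{proof}

With $\sigma=1$ this gives Theorem~3.1 of~\cite{bera13}. To obtain the drifting version in their appendix (with costs and dual variables summed over all $T$ rounds), multiply by $\eta$ and add to the right side
\[
R(u_0)-R(u_{T-1})+\sum_{t=1}^{T-1}\|u_t-u_{t-1}\|_p\,\|\nabla R(u_t)\|_q ,
\]
which is non-negative for all $u_0,\ldots,u_{T-1}\in K$ by convexity.

\section{$1$-lookahead: The $\ell_2$-norm}

Here the algorithm starts from a point fixed in advance, and sees $c_t\geqs0$ before making its $t$th move. It stays in the $2$-ball of radius $D$ around a center $k\geqs(D+\epsilon)\one$, where $\epsilon>0$. Let $S_1$ be its total service cost and $M$ its total $\ell_2$-movement. Let $\opt$ be the least sum of these two costs over offline paths, whose starting point is free, as in~\cite{bera13}.

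\begin{theorem}
For every $\eta\geqs D$ there is a dual incrementing algorithm with $S_1\leqs\opt+D^2/(2\eta)$ and $M\leqs(\eta/\epsilon)\,\opt$.
\end{theorem}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:ball} with $R(x)=\frac12\|x\|_2^2$, and serve $c_t$ at $k+x_t$. Then $H(x_t)=-\frac{\eta^2}2\|b_t\|_2^2$ and $\|b_t\|_2\leqs D/\eta\leqs1$. Put $\mathcal D=\sum_t c_t\circ k-D\sum_t a_t$. Summing~\eqref{eq:ball} gives $S_1\leqs\mathcal D-\frac\eta2\|b_T\|_2^2$.

Since $c_t=v_t+b_t-b_{t-1}$, every offline path $k+u_t$ satisfies
\[
c_t\circ u_t+\|u_t-u_{t-1}\|_2\geqs-Da_{t-1}+b_t\circ u_t-b_{t-1}\circ u_{t-1}.
\]
Hence $\opt\geqs\mathcal D-D\|b_T\|_2$, and $S_1-\opt\leqs D\|b_T\|_2-\frac\eta2\|b_T\|_2^2\leqs D^2/(2\eta)$.

The point $x_t$ is the Euclidean projection of $x_{t-1}-\eta c_t$ onto $K$, so $M\leqs\eta\sum_t\|c_t\|_2\leqs\eta\sum_t\|c_t\|_1$. All coordinates of a feasible point are at least $\epsilon$, so $\opt\geqs\epsilon\sum_t\|c_t\|_1$.
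\end{proof}

Theorem~4.1 of~\cite{bera13} does not state the condition $\eta\geqs D$, although its proof takes $\eta=D$ for dual feasibility. It also has the additive term $D/\eta$. Our bound implies that one when $D\leqs2$, but it cannot hold for all $D$. Take $n=2$, $T=1$, $D=\epsilon=\eta=100$ and $k=(200,200)$. Some coordinate $i$ of the starting point exceeds $129$. Let $c_1$ be $1/10$ in that coordinate and $0$ in the other. Then $\opt=10$, and $M\leqs10$ forces $S_1>11.9>\opt+D/\eta$. The correction does not affect the competitive ratio.

\end{document}
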